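\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}

\title{Efficient Estimation and Finite-Sample Confidence Intervals for a Semi-Supervised Two-Component Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When only some treated patients respond to a treatment, the treated responses can be modeled by mixing the control distribution with a translate of itself. Method of moments estimators of the responder fraction and the shift are known to be asymptotically normal if the control distribution has a density and four moments. We construct an estimator that is asymptotically normal for every control distribution, and we show that it attains the exact local asymptotic minimax risk. Wherever the earlier theorem applies, both of its asymptotic variances are strictly smaller. We also give confidence intervals whose coverage is guaranteed for every control distribution and all sample sizes. They have the shortest possible asymptotic length, and their length keeps the optimal order as the treatment effect approaches zero.
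\end{abstract}

\section{Introduction}
In a trial with a control group and a treatment group, the treatment may leave some of its recipients unaffected. Rosenblatt and Benjamini$^{1}$ and Jeske and Yao$^{2}$ studied what this means for testing and for sample size calculations. If $F$ and $G$ are the distribution functions of a control response and a treated response, the model is
\begin{equation}
G(u)=(1-\theta)F(u)+\theta F(u-\delta). \tag{1}
\end{equation}
Here $F$ is unknown, and the treatment effect is $\beta=(\beta_1,\beta_2)=(\theta,\delta)\in B=(0,1]\times(0,\infty)$. We observe independent iid samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, with $m,n\ge2$. We write $N=m+n$ and $\nu=mn/N$.

Jeske and Yao$^{2}$ estimated $\beta$ from the two sample means and variances. Lubich, Jeske and Yao$^{3}$ (Proposition 3.2) showed that these estimators are asymptotically normal, with variances $\sigma_\theta^2/n$ and $\sigma_\delta^2/n$, when $m=n$, $\theta<1$, and $F$ has a density and a finite fourth moment. The resulting intervals are approximate, and their simulated coverage at the nominal level $.95$ is as low as $.86$. Those authors asked whether a more efficient estimator could be found. To our knowledge, theirs is the strongest limit theorem available for (1) with $F$ unknown.

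This paper determines the best possible precision and attains it without any assumption on $F$. We give one estimator that is asymptotically normal for all $F$, all $\beta\in B$ and all limits of $m/N$. It is locally asymptotically minimax at every $(F,\beta)$ when that limit is positive, whereas the two-moment estimators are inefficient at every point covered by their theorem. We then construct intervals that have finite-sample coverage and give up no asymptotic length in exchange.

For pure location models, efficient estimation with an unknown distribution goes back to Beran$^{4}$ and Stone$^{5}$. Athey et al.$^{6}$ treat parametric models for the quantile treatment effect, but in (1) that effect depends on $F$. Gadat et al.$^{7}$ found the minimax rates in (1), up to logarithmic factors, when $F$ is known and smooth.

Our estimator uses the optimal weighting of moments$^{8}$, which has been extended to characteristic functions$^{9}$, to a continuum of moments$^{10}$, and to reproducing kernel spaces$^{11}$. The last of these, due to Bennett and Kallus, is closest to our construction. Its efficiency theory assumes a nondegenerate moment problem, while in (1) the information may be infinite and the model need not be differentiable in quadratic mean. The use of a vanishing training fraction follows Bickel$^{12}$. Romano and Wolf$^{13}$ combined finite-sample coverage with efficiency for the mean of a bounded variable. We handle the nuisance coordinate as in Berger and Boos$^{14}$, and we switch critical values according to the estimated strength of identification, in the spirit of Andrews and Cheng$^{15}$.

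Section 2 gives a quantitative form of identifiability and defines the optimal covariance matrix. Section 3 treats the estimator and Section 4 the intervals. Sections 5 and 6 contain a summary and open questions. The proofs are in the appendices.

\section{Preliminaries}
We identify a distribution function with its measure and write $Ph=\int h\,dP$. For $b=(b_1,b_2)\in B$, let $H_b$ put mass $1-b_1$ at $0$ and mass $b_1$ at $b_2$, so that $G=F*H_\beta$. Put
\[
A_bh(x)=(1-b_1)h(x)+b_1h(x+b_2),\qquad A=A_\beta .
\]
Let $\cH$, with norm $\|\cdot\|$, be the real reproducing kernel Hilbert space of $\kappa(x,y)=e^{-(x-y)^2/2}$. We use the following standard facts. Translations are isometries of $\cH$, so $A_b$ is a contraction. For $h\in\cH$ we have $|h|\le\|h\|$, $|h'|\le\|h\|$ and $|h''|\le\sqrt3\|h\|$. Each $C_c^\infty$ function is a limit of members of $\cH$, uniformly together with its first derivative, as one sees by truncating its Fourier transform. Finally, the kernel norm$^{16}$ of a finite signed measure $\mu$ satisfies
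\begin{equation}
\|\mu\|_\kappa^2:=\sup_{\|h\|\le1}(\mu h)^2=\int\Big|\int e^{itx}\,d\mu(x)\Big|^2\phi(t)\,dt, \tag{2}
\end{equation}
where $\phi$ is the standard normal density. Positive constants $c,C$ may change from line to line.

\subsection{Identifiability}
For $\tau>0$, let $\cF_\tau$ be the set of distributions whose characteristic function has modulus at least $1/2$ on $[-2\tau,2\tau]$. Every distribution, and indeed every tight family, lies in some $\cF_\tau$. Our procedures do not use $\tau$. Define
\[
\bar\delta=\min(\delta,1),\qquad \zeta=\theta\bar\delta^2,\qquad r_1=1/\bar\delta^2,\qquad r_2=1/(\theta\bar\delta).
\]
Note that $\zeta\le1$ and $r_j\le1/\zeta$.

\begin{prop}
There are $c,C$, depending only on $\tau$, such that for $F\in\cF_\tau$ and $\beta,b\in B$,
\[
\varepsilon:=\|F*H_b-F*H_\beta\|_\kappa\le c\zeta
\quad\Longrightarrow\quad |b_j-\beta_j|\le Cr_j\varepsilon,\qquad j=1,2 .
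\]
\end{prop}

\subsection{Moments}
Each $h\in\cH$ gives a moment equation $Gh=FA_\beta h$. For distributions $P,Q$ and $\lambda\in[0,1]$, define
\begin{align*}
L(h;P,b)&=\big(P\{h(\cdot+b_2)-h\},\ b_1Ph'(\cdot+b_2)\big)^T,\\
V(h;P,Q,b,\lambda)&=\lambda\Var_Q(h)+(1-\lambda)\Var_P(A_bh).
\end{align*}
We abbreviate $Lh=L(h;F,\beta)$ and $V(h)=V(h;F,G,\beta,\lambda)$. Thus $Lh$ is the gradient of $b\mapsto FA_bh$ at $\beta$. For $\lambda=m/N$, the sample version of $Gh-FAh$ has variance $V(h)/\nu$. Conditioning on the untreated response gives
\begin{equation}
V(h)=\Var_F(Ah)+\lambda\theta(1-\theta)F\{h(\cdot+\delta)-h\}^2\le\Var_G(h). \tag{3}
\end{equation}
By Jensen's inequality, $A$ is a contraction from $L^2(G)$ to $L^2(F)$. Let $A^*$ be its adjoint. For $\lambda>0$, the operator $\Omega=\lambda+(1-\lambda)A^*A$ is invertible on $L^2(G)$. Densities of $F$ and $G$, when they exist, are denoted by $f$ and $g$, and $e_1,e_2$ is the standard basis of $\R^2$.

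\begin{prop}
Let $F\in\cF_\tau$, $\beta\in B$ and $\lambda\in[0,1]$.

(a) There are $h_1,h_2\in\cH$ with $Lh_j=e_j$ and $\|h_j\|\le Cr_j$, where $C$ depends only on $\tau$. There is a positive semidefinite matrix $\Sigma=\Sigma(F,\beta,\lambda)$ such that
\begin{equation}
a^T\Sigma a=\inf\{V(h):h\in\cH,\ Lh=a\},\qquad a\in\R^2. \tag{4}
\end{equation}

(b) Let $\lambda>0$. Suppose that $F$ has a locally absolutely continuous density with $\int f'(y-\delta)^2/g(y)\,dy<\infty$. If $\theta=1$, suppose also that $\int f^2/g<\infty$. Put
\[
S_1=\frac{d\{F(\cdot-\delta)-F\}}{dG},\qquad S_2=-\frac{\theta f'(\cdot-\delta)}{g},\qquad J_{ij}=G(S_i\,\Omega^{-1}S_j).
\]
Then $\Sigma=J^{-1}$.

(c) If $\lambda>0$, $\theta<1$, and $F$ has no density as in (b), then $\Sigma=\operatorname{diag}(1/J_{11},0)$.
\end{prop}
Propositions 2.1 and 2.2 are proved in Appendix A. Case (c) includes uniform, exponential and discrete distributions. For these, the estimator of $\delta$ below converges faster than $\nu^{-1/2}$.

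\section{Consistency, Asymptotic Normality and Efficiency}
The estimator is computed as follows.
\begin{enumerate}
\item Let $k=\lfloor\nu^{3/4}\rfloor$. Let $\tilde F,\tilde G$ be the empirical distributions of the first $k$ observations in each group, which we call the training data. Let $\hat F,\hat G$ be those of the remaining $m_1=m-k$ and $n_1=n-k$ observations. Put $\lambda_1=m_1/(m_1+n_1)$ and $\nu_1=m_1n_1/(m_1+n_1)$.
\item Let $\tilde\beta=(\tilde\theta,\tilde\delta)\in B$ minimize $\|\tilde G-\tilde F*H_b\|_\kappa$ to within $\nu^{-3/8}$. Any measurable choice based on the training data will do.
\item Put $\tilde Lh=L(h;\tilde F,\tilde\beta)$ and $\tilde V(h)=V(h;\tilde F,\tilde G,\tilde\beta,\lambda_1)$. For $a\in\R^2$, let
\begin{equation}
\hat h_a=\arg\min\{\tilde V(h)+\nu^{-1/4}\|h\|^2:h\in\cH,\ \tilde Lh=a\},\qquad \hat h_j=\hat h_{e_j}. \tag{5}
\end{equation}
\item Define $T=(T_1,T_2)$ and $\hat\beta$ by
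\begin{equation}
T_j(b)=\hat G\hat h_j-\hat FA_b\hat h_j,\qquad \hat\beta=\tilde\beta+T(\tilde\beta). \tag{6}
\end{equation}
Define the symmetric matrix $\hat\Sigma(b)$ by $a^T\hat\Sigma(b)a=V(\hat h_a;\hat F,\hat G,b,\lambda_1)$.
\end{enumerate}
Problem (5) is always feasible, by Proposition 2.2(a) applied to $(\tilde F,\tilde\beta)$. Its solution is unique and linear in $a$, by (11) below. It involves at most $4k$ evaluations of $h$ and $h'$, so it reduces to a finite linear system. We do not truncate $\hat\beta$ to $B$.

All limits are taken as $\min(m,n)\to\infty$ with $m/N\to\lambda\in[0,1]$. Normal limits may be degenerate.

\begin{prop}
For every distribution $F$ and every $\beta\in B$,
\[
\sqrt\nu(\hat\beta-\beta)\overset{d}{\to}N(0,\Sigma),\qquad \hat\Sigma(\tilde\beta)\overset{p}{\to}\Sigma .
\]
The same limits hold, with centering at $\beta_N$, under any parameters $(F_N,\beta_N)$ such that $\|F_N-F\|_{TV}+|\beta_N-\beta|=O(\nu^{-1/2})$.
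\end{prop}

Let $U_\epsilon$ be the set of pairs $(P,b)$ with $b\in B$, $|b-\beta|<\epsilon$, and $P$ within L\'evy distance $\epsilon$ of $F$. A loss is a bounded, continuous, even function $\ell:\R^2\to[0,\infty)$ with convex sublevel sets.

\begin{prop}
Let $\lambda>0$. For every distribution $F$, every $\beta\in B$ and every loss $\ell$,
\[
\lim_{\epsilon\downarrow0}\ \limsup_N\sup_{(P,b)\in U_\epsilon}E_{P,b}\,\ell\{\sqrt\nu(\hat\beta-b)\}=\int\ell\,dN(0,\Sigma).
\]
Every sequence of estimators $\check\beta$ satisfies, for every $\epsilon>0$,
\begin{equation}
\liminf_N\sup_{(P,b)\in U_\epsilon}E_{P,b}\,\ell\{\sqrt\nu(\check\beta-b)\}\ge\int\ell\,dN(0,\Sigma). \tag{7}
\end{equation}
If $F$ has a density, (7) remains true when $P$ must have a density and lie within total variation distance $\epsilon$ of $F$.
\end{prop}

When $m=n$ we have $\nu=n/2$. The variances to compare with those of Lubich, Jeske and Yao$^{3}$ are therefore $2\Sigma_{11}$ and $2\Sigma_{22}$.

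\begin{prop}
Let $\lambda=1/2$ and $\theta<1$. For every $F$ with a density and a finite fourth moment,
\[
2\Sigma_{11}<\sigma_\theta^2\qquad\text{and}\qquad 2\Sigma_{22}<\sigma_\delta^2 .
\]
If $F$ is also symmetric and supported in an interval of length less than $\delta$, with variance $\sigma_X^2$, then
\[
2\Sigma_{22}\le\frac{2\sigma_X^2}{\theta(2-\theta)},\qquad \sigma_\delta^2\ge\frac{\{1+(1-2\theta)^2\}\sigma_X^2}{\theta^2}.
\]
\end{prop}
Propositions 3.1--3.3 are proved in Appendix B. The last display shows that the gain can be large even with bounded responses. The variance ratio is at least $1.5$ at $\theta=.5$, exceeds $15$ at $\theta=.1$, and is unbounded as $\theta\to0$.

\section{Confidence Intervals}
Fix $\alpha\in(0,1/2)$ and let $z_p=\Phi^{-1}(1-p)$. By Proposition 3.1, the interval $\hat\beta_j\pm z_{\alpha/2}\{\hat\Sigma_{jj}(\tilde\beta)/\nu_1\}^{1/2}$ has limiting coverage $1-\alpha$ whenever $\Sigma_{jj}>0$. The following version has guaranteed coverage.
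\begin{enumerate}
\item Let $\tilde\zeta=\tilde\theta\min(\tilde\delta,1)^2$. Put $\eta=\alpha\nu^{-1/4}/3$ if $\tilde\zeta\ge\nu^{-1/16}$, and $\eta=\alpha/3$ otherwise. Put $z=z_{\alpha/2-\eta}$.
\item Form the region $R=\{b\in B:\|\hat G-\hat F*H_b\|_\kappa\le(\eta\nu_1)^{-1/2}\}$.
\item Let $CI_j$ be the convex hull of the values $b_j$ over those $b\in R$ for which
\begin{equation}
|T_j(b)|\le z\sqrt{\frac{\hat\Sigma_{jj}(b)}{\nu_1}}+\frac{(2+3z)\|\hat h_j\|}{\eta\nu_1}. \tag{8}
\end{equation}
\end{enumerate}
Thus $CI_1$ is an interval for $\theta$ and $CI_2$ is an interval for $\delta$. We write $|CI_j|$ for the length, which is zero if the interval is empty.

\begin{prop}
For all $m,n\ge2$, every distribution $F$, every $\beta\in B$ and $j=1,2$,
\[
\Pr(\beta_j\in CI_j)\ge1-\alpha .
\]
\end{prop}

\begin{prop}
For every $(F,\beta)$ and every $x>z_{\alpha/2}\sqrt{\Sigma_{jj}}$,
\begin{equation}
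\lim_{\epsilon\downarrow0}\ \limsup_N\sup_{(P,b)\in U_\epsilon}{\Pr}_{P,b}\big(\sqrt\nu\,|CI_j|>2x\big)=0. \tag{9}
\end{equation}
If $\lambda>0$, no sequence of intervals with coverage at least $1-\alpha$ on some $U_\epsilon$ satisfies (9) with $0\le x<z_{\alpha/2}\sqrt{\Sigma_{jj}}$.
\end{prop}

The next result is nonasymptotic, so it also covers rare responders and small shifts.

\begin{prop}
(a) For $\tau,\gamma>0$ there is $C=C(\tau,\gamma,\alpha)$ such that, whenever $F\in\cF_\tau$ and $\theta\bar\delta^2\sqrt\nu\ge C$,
\[
\Pr\left(|CI_1|\le\frac{C}{\bar\delta^2\sqrt\nu}\ \text{ and }\ |CI_2|\le\frac{C}{\theta\bar\delta\sqrt\nu}\right)\ge1-\gamma .
\]

(b) Let $F$ be known to be standard Cauchy, and let $n\le m$. There is $c=c(\alpha)$ such that any interval for $\beta_j$ with coverage at least $1-\alpha$ on $B$ has length at least $cr_j/\sqrt\nu$, with probability at least $1/2-\alpha$, at every $\beta$ with $\theta\le1/2$, $\delta\le1$ and $\theta\delta^2\sqrt\nu\ge1$.
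\end{prop}
Propositions 4.1--4.3 are proved in Appendix C. The orders in Proposition 4.3 are those found by Gadat et al.$^{7}$ for point estimation with a known smooth $F$ and bounded $\delta$, and part (b) is an interval version of their lower bound. Their upper bounds are in root mean square and carry a factor $\log n$. Part (a) is a bound in probability. It has no logarithmic factor and needs neither knowledge nor smoothness of $F$.

\section{Summary}
The matrix $\Sigma$ in (4) gives the best asymptotic precision for the responder fraction and the shift, whatever the control distribution, provided that the control group is not a vanishing fraction of the trial. Two moments chosen from the data attain it, while the mean and variance do not attain it anywhere in the setting of Proposition 3.3. The chosen moments also give intervals that are valid at every sample size and asymptotically shortest.

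\section{Future Work}
The lower bound (7) has been proved only for $\lambda>0$, although the normal limit and the coverage guarantee also hold for $\lambda=0$. In case (c) of Proposition 2.2 we show that $\delta$ is estimated faster than $\nu^{-1/2}$, but we do not identify the best rate. Finally, the exponents and the correction in (8) were chosen to keep the proofs simple, and the intervals are likely to be conservative in trials of moderate size. We have not studied their numerical performance.

\section*{Appendix A: Proof of Proposition 2.1 and Proposition 2.2}

\noindent\textbf{Proof of Proposition 2.1.}
Write $b=(\theta',\delta')$. The Fourier transform of $H_\beta-H_b$ is
\[
\psi(t)=\theta(e^{it\delta}-1)-\theta'(e^{it\delta'}-1).
\]
By (2), the definition of $\cF_\tau$ and the Cauchy--Schwarz inequality, $\int_0^{2\tau}|\psi|\le C\varepsilon$. Let $\omega(x)=\int_0^\tau|1-e^{itx}|\,dt$. This function is continuous, is positive for $x\ne0$, is asymptotic to $\tau^2|x|/2$ at zero, and tends to $4\tau/\pi$ at infinity. Hence
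\[
c\min(|x|,1)\le\omega(x)\le C\min(|x|,1).
\]

As in Prony's method, we use a function that vanishes on the support of $H_b$, namely $x\mapsto(1-e^{isx})(1-e^{it(x-\delta')})$. Integrating it against $H_\beta-H_b$ gives
\[
\theta(1-e^{is\delta})(1-e^{it(\delta-\delta')})=-\psi(s)-e^{-it\delta'}\{\psi(t)-\psi(s+t)\}.
\]
Take absolute values and integrate over $[0,\tau]^2$. This yields $\theta\omega(\delta)\omega(\delta-\delta')\le C\varepsilon$, so $\min(|\delta-\delta'|,1)\le Cr_2\varepsilon$. If $\varepsilon\le c\zeta$ with $c$ small, the right side is at most $\bar\delta/2$. Then $|\delta-\delta'|\le Cr_2\varepsilon$ and $\min(\delta',1)\ge\bar\delta/2$. Finally,
\[
\psi(t)=(\theta-\theta')(e^{it\delta'}-1)+\theta(e^{it\delta}-e^{it\delta'}),
\]
so $|\theta-\theta'|\,\omega(\delta')\le C\varepsilon+\theta\omega(\delta-\delta')\le C\varepsilon/\bar\delta$. Thus $|\theta-\theta'|\le Cr_1\varepsilon$. \hfill$\square$

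\bigskip
\noindent\textbf{Proof of Proposition 2.2.}
(a) For any distribution $P$ and $b,b'\in B$, Taylor's theorem gives, with an absolute constant,
\begin{equation}
|P(A_{b'}-A_b)h-(b'-b)^TL(h;P,b)|\le C\|h\|\,|b'-b|^2. \tag{10}
\end{equation}
Let $L^*:\R^2\to\cH$ be the adjoint of $L$, and let $a\in\R^2$. After changing the sign of $a$ if necessary, $\beta+sa\in B$ for small $s>0$. By (10), $\|F*H_{\beta+sa}-G\|_\kappa=s\|L^*a\|+O(s^2)$. Proposition 2.1 therefore gives $|a_j|\le Cr_j\|L^*a\|$. So $L^*a\mapsto a_j$ is a well-defined linear functional on the range of $L^*$, with norm at most $Cr_j$. Its Riesz representer $h_j$ satisfies $Lh_j=e_j$.

Identify $V$ with a bounded nonnegative operator on $\cH$. Since $L$ is onto, for $\rho>0$ the minimum of $V(h)+\rho\|h\|^2$ subject to $Lh=a$ is $a^T\Sigma_\rho a$. The matrix and the unique minimizer are
\begin{equation}
\Sigma_\rho=\{L(V+\rho)^{-1}L^*\}^{-1},\qquad h=(V+\rho)^{-1}L^*\Sigma_\rho a. \tag{11}
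\end{equation}
As $\rho\downarrow0$, the matrices $\Sigma_\rho$ decrease to a matrix $\Sigma$ that satisfies (4). In particular,
\begin{equation}
V(h)\ge(Lh)^T\Sigma(Lh). \tag{12}
\end{equation}
This inequality extends from $\cH$ to any limit along which $V$ and $L$ converge.

(b) We have $S=(S_1,S_2)^T\in L^2(G)^2$, where for $\theta<1$ we use $|S_1|\le1/\min(\theta,1-\theta)$. In particular $f'$ is integrable, so $GS=0$, and integration by parts gives $Lh=G(hS)$. Thus $L$ and $V$ extend continuously to $L^2(G)$, in which $\cH$ is dense. By (12), the infimum in (4) may be taken over $L^2(G)$.

Put $u=\Omega^{-1}S$. Since $\Omega$ is self-adjoint and $\Omega1=1$, we have $FAu=Gu=0$. The bilinear form associated with $V$ therefore satisfies
\[
V(h,u_j)=G(h\,\Omega u_j)=(Lh)_j,\qquad V(u_i,u_j)=J_{ij}.
\]
The matrix $J$ is positive definite because $L$ is onto. If $Lh=a$, then $h-a^TJ^{-1}u$ is $V$-orthogonal to $u_1$ and $u_2$. Hence $V(h)\ge a^TJ^{-1}a$, with equality at $h=a^TJ^{-1}u$.

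(c) Suppose that $h\mapsto(Lh)_2$ were continuous in the $L^2(G)$ norm, with representer $S_2$. Testing against $C_c^\infty$ functions shows that the distributional derivative of the measure $\theta\,dF(\cdot-\delta)$ is the finite measure $-S_2\,dG$. So $F$ has a density, and hence so does $G$. Then $-\theta f'(\cdot-\delta)=S_2g$ is integrable, and $f$ satisfies the conditions in (b). This is a contradiction.

There are therefore $v_i\in\cH$ with $(Lv_i)_2=1$ and $Gv_i^2\to0$. Since $S_1$ is bounded, $Lv_i\to e_2$. Now (3) and (12) give $\Sigma_{22}=0$, and hence $\Sigma_{12}=0$. It follows from (4) that $\Sigma_{11}=\inf\{V(h):G(hS_1)=1\}$. This equals $1/J_{11}$ by the argument in (b). \hfill$\square$

\section*{Appendix B: Proof of Propositions 3.1--3.3}
Define
\[
d(P,Q)=\sup_{\|h\|\le1}\big\{|(P-Q)h|+|(P-Q)h'|+|(P-Q)h^2|\big\}.
\]
The functions here are uniformly bounded and uniformly Lipschitz. So weak convergence implies convergence in $d$, and $d$ is at most a multiple of the total variation distance. The bounds on $h,h',h''$ and translation invariance also give the following property, with absolute constants.
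\begin{quote}
(Lip) For $\|h\|\le1$, the quantities $L(h;P,b)$, $V(h;P,Q,b,\lambda)$ and $P*H_b$ are Lipschitz in $(P,Q,b,\lambda)$, when distributions are metrized by $d$.
\end{quote}
Each of $h(x)$, $h'(x)$ and $h(x)^2$ is the inner product of $h$ or $h\otimes h$ with a unit vector that depends on $x$. Computing second moments in $\cH$ and $\cH\otimes\cH$ shows that the empirical distribution $P_l$ of $l$ observations from $P$ has $E\,d(P_l,P)\le3/\sqrt l$.

Since $m,n\ge2$, we have $\nu\ge1$ and $k\ge\nu^{3/4}/2$. Also $m_1\ge m-m^{3/4}\ge m/7$, and similarly $n_1\ge n/7$. So $\min(m_1,n_1)\ge\nu_1\ge\nu/7$. For $M\ge1$, Markov's inequality shows that the event
\[
\mathcal E_M=\big\{d(\tilde F,F)+d(\tilde G,G)\le M\nu^{-3/8},\quad d(\hat F,F)+d(\hat G,G)\le M\nu^{-1/2}\big\}
\]
has probability at least $1-C/M$, with $C$ absolute. Put
\[
B_M=\{b\in B:\|F*H_b-G\|_\kappa\le3M\nu^{-3/8}\}.
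\]
On $\mathcal E_M$, the criterion defining $\tilde\beta$ is within $M\nu^{-3/8}$ of $\|F*H_b-G\|_\kappa$ for all $b$. Hence $\tilde\beta\in B_M$ on this event.

\medskip
\noindent\textbf{Lemma B.1.} \textit{There are $C$ and $\nu_0$, depending only on $\tau$ and $M$, with the following property. Let $\nu\ge\nu_0$, $F\in\cF_\tau$ and $\beta\in B$, and take $\lambda=\lambda_1$ in $V$. On $\mathcal E_M\cap\{\tilde\zeta\ge\nu^{-1/16}\}$ we have $\zeta\ge\nu^{-1/16}/8$ and, for all $a\in\R^2$, $b\in B_M$ and $j=1,2$,}
\begin{align}
V(\hat h_a)+\tfrac12\nu^{-1/4}\|\hat h_a\|^2&\le V(h)+C\nu^{-1/4}\|h\|^2\quad\text{if }h\in\cH,\ Lh=a, \tag{13}\\
V(\hat h_j)+\nu^{-1/4}\|\hat h_j\|^2&\le Cr_j^2, \tag{14}\\
|T_j(b)-(\hat\beta_j-b_j)|&\le Cr_j\zeta^{-2}\nu^{-5/8}, \tag{15}\\
|a^T\hat\Sigma(b)a-V(\hat h_a)|&\le C\nu^{-5/16}\|\hat h_a\|^2. \tag{16}
\end{align}

\noindent\textit{Proof.}
For large $\nu$ we may apply Proposition 2.1 with $\tilde\beta$ in the role of $\beta$ and $\beta$ in the role of $b$. It gives
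\[
|\theta-\tilde\theta|\le C\nu^{-5/16}\tilde\theta\le\tilde\theta/2,\qquad
|\delta-\tilde\delta|\le C\nu^{-5/16}\min(\tilde\delta,1)\le\min(\tilde\delta,1)/2 .
\]
So $\zeta\ge\tilde\zeta/8$. Put $\varrho=\nu^{-3/8}/\zeta$. Then $\varrho\le8\nu^{-5/16}$ and $\varrho/\zeta\le64\nu^{-1/4}$. Proposition 2.1, now applied at $\beta$, gives $|b-\beta|\le C\varrho$ on $B_M$. By (Lip) we obtain (16), and also
\[
\|\tilde L-L\|\le C\varrho,\qquad |\tilde V(h)-V(h)|\le C\varrho\|h\|^2 .
\]

Let $Ka=a_1h_1+a_2h_2$, with $h_j$ from Proposition 2.2(a). Then $LK=I$ and $\|K\|\le C/\zeta$, so $\|\tilde LK-I\|\le C\nu^{-1/4}\le1/2$. If $Lh=a$, the function
\begin{equation}
\tilde h=h+K(\tilde LK)^{-1}(L-\tilde L)h \tag{17}
\end{equation}
satisfies $\tilde L\tilde h=a$ and $\|\tilde h-h\|\le C\nu^{-1/4}\|h\|$. Comparing $\hat h_a$ with $\tilde h$ in (5) gives
\[
\tilde V(\hat h_a)+\nu^{-1/4}\|\hat h_a\|^2\le V(h)+C\nu^{-1/4}\|h\|^2 .
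\]
Since $C\varrho\le\nu^{-1/4}/2$ for large $\nu$, (13) follows. Taking $h=h_j$ gives (14).

For (15), apply (10) to $T_j(b)-T_j(\tilde\beta)=-\hat F(A_b-A_{\tilde\beta})\hat h_j$. We have $|b-\tilde\beta|\le C\varrho$, and (Lip) gives $|L(\hat h_j;\hat F,\tilde\beta)-e_j|\le C\varrho\|\hat h_j\|$. As $T_j(\tilde\beta)=\hat\beta_j-\tilde\beta_j$, the left side of (15) is at most $C\varrho^2\|\hat h_j\|$. By (14), $\|\hat h_j\|\le Cr_j\nu^{1/8}$, which completes the proof. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition 3.1.}
First let the data come from any sequence $(F_N,\beta_N)$ with $F_N\to F$ weakly and $\beta_N\to\beta$. Write $L_N,V_N$ for the maps at $(F_N,\beta_N,\lambda_1)$, and $L,V$ for those at $(F,\beta,\lambda)$. We have $\nu_1/\nu\to1$ and $\lambda_1\to\lambda$. By (Lip), $L_N\to L$ and $V_N\to V$ in operator norm.

The $F_N$ lie in a single $\cF_\tau$, and the values of $\zeta$ stay away from zero. On $\mathcal E_M$, Proposition 2.1 gives $\tilde\beta-\beta_N=O(\nu^{-3/8})$, so $\tilde\zeta\ge\nu^{-1/16}$ eventually. Define the symmetric matrix $\Gamma_N$ by $a^T\Gamma_Na=V_N(\hat h_a)$, and put $W_N=\sqrt{\nu_1}\,T(\beta_N)$. Since $M$ is arbitrary, Lemma B.1 gives
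\begin{equation}
\begin{gathered}
\|\hat h_j\|=O_p(\nu^{1/8}),\qquad \Gamma_N=O_p(1),\\
\sqrt{\nu_1}(\hat\beta-\beta_N)=W_N+o_p(1),\qquad \hat\Sigma(\tilde\beta)=\Gamma_N+o_p(1).
\end{gathered} \tag{18}
\end{equation}
Fix $h\in\cH$ with $Lh=a$. Formula (17), with $L_N$ in place of $\tilde L$, gives $h_N\to h$ with $L_Nh_N=a$. By (13), $a^T\Gamma_Na\le V(h)+o_p(1)$. Choose $h$ nearly optimal in (4), and let $a$ range over a finite net of the unit circle. As $\Gamma_N=O_p(1)$, we get
\begin{equation}
\Pr(\Gamma_N\le\Sigma+sI)\to1\qquad\text{for every }s>0. \tag{19}
\end{equation}

Given the training data, $W_N$ is a sum of independent centered vectors with total covariance $\Gamma_N$. Their $j$th coordinates are bounded by $2\|\hat h_j\|/\sqrt{\nu_1}=o_p(1)$. Lindeberg's theorem applies uniformly over bounded covariance matrices, by passage to convergent subsequences. Together with (18), it shows that for every bounded continuous $\psi$,
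\begin{equation}
E\,\psi\{\sqrt\nu(\hat\beta-\beta_N)\}-E\int\psi\,dN(0,\Gamma_N)\to0. \tag{20}
\end{equation}

Now suppose that $\|F_N-F\|_{TV}+|\beta_N-\beta|=O(\nu^{-1/2})$. By (Lip) and (18),
\[
L\hat h_a=\tilde L\hat h_a+O_p(\nu^{-3/8+1/8})\overset{p}{\to}a,\qquad V_N(\hat h_a)=V(\hat h_a;F,G,\beta,\lambda_1)+o_p(1).
\]
By (3), $V(h;F,G,\beta,\lambda_1)\ge\{1-o(1)\}V(h)$ uniformly in $h$, also when $\lambda=0$. So (12) gives $a^T\Gamma_Na\ge a^T\Sigma a-o_p(1)$. With (19), this shows that $\Gamma_N\overset{p}{\to}\Sigma$. The proposition follows from (18) and (20). \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition 3.2.}
By Anderson's lemma$^{17}$ (Lemma 8.5), $\int\ell\,dN(0,\Gamma)$ is nondecreasing in $\Gamma$. It is also continuous in $\Gamma$. Thus (19) and (20) bound the limiting risk of $\hat\beta$ by $\int\ell\,dN(0,\Sigma)$ along every sequence $(F_N,\beta_N)\to(F,\beta)$. A diagonal argument gives the same bound for the iterated limit. It remains to prove (7), which also gives the reverse inequality for $\hat\beta$.

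\smallskip
\textit{Reduction to smooth $F$.}
Let $F^\circ$ be the law of $X+\xi$, where $\xi$ is an independent Cauchy variable with scale $s$. For $h\in\cH$, the function $h^\circ=Eh(\cdot+\xi)$ lies in $\cH$. It satisfies $L(h^\circ;F,\beta)=L(h;F^\circ,\beta)$. Conditional expectation reduces variance, so
\[
V(h^\circ;F,G,\beta,\lambda)\le V(h;F^\circ,F^\circ*H_\beta,\beta,\lambda).
\]
Hence $\Sigma(F,\beta,\lambda)\le\Sigma(F^\circ,\beta,\lambda)$. As $s\to0$, $F^\circ\to F$ weakly, and in total variation if $F$ has a density. For small $s$, therefore, $U_\epsilon$ contains a neighborhood of $(F^\circ,\beta)$. By Anderson's lemma it suffices to prove (7) at $F^\circ$, which we rename $F$. Its density is smooth and positive, with $|f'|\le f/s$. Consequently $f(x+y)\le e^{|y|/s}f(x)$, and Proposition 2.2(b) applies.

\smallskip
\textit{A least favorable submodel.}
Let $w=(w_1,w_2)^T$ satisfy $Fw=0$, each $w_j$ being a constant plus a $C_c^\infty$ function. If $\lambda=1$, take $w=0$. For $b\in B$ near $\beta$, let $F_b$ have density $\{1+(b-\beta)^Tw\}f$. Consider the submodel $(F_b,b)$. Both sampling densities are positive and smooth in $b$, with locally uniformly bounded scores. So the submodel is locally asymptotically normal at rate $\sqrt\nu$ at every interior $b$ near $\beta$, with information $J_w(b)$ continuous in $b$; see van der Vaart$^{17}$ (Lemma 7.6 and Theorem 7.2).

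At $\beta$, the scores of $X$ and $Y$ are $w$ and $S+A^*w$, because
\[
A^*w=\{(1-\theta)wf+\theta(wf)(\cdot-\delta)\}/g .
\]
Therefore
\[
J_w(\beta)=\frac{F(ww^T)}{1-\lambda}+\frac{G\{(S+A^*w)(S+A^*w)^T\}}{\lambda},
\]
where the first term is absent if $\lambda=1$. Let $u=\Omega^{-1}S$, and let $w\to-(1-\lambda)Au$ in $L^2(F)$. Then $S+A^*w\to\lambda u$ in $L^2(G)$, and
\[
J_w(\beta)\to(1-\lambda)F\{(Au)(Au)^T\}+\lambda G(uu^T)=J=\Sigma^{-1}.
\]

The H\'ajek--Le Cam minimax theorem$^{18}$ (Theorem 3.11.5) states that if a family is locally asymptotically normal at an interior point, with nonsingular information $J_0$, then the lower limit of the maximum risk of any estimators over any neighborhood of that point is at least $\int\ell\,dN(0,J_0^{-1})$. Apply it at an interior $b$ close to $\beta$, where $(F_b,b)$ lies inside the neighborhood in (7). Let $b\to\beta$, and then let $w\to-(1-\lambda)Au$. This proves (7), including the case $\theta=1$. \hfill$\square$

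\bigskip
\noindent\textbf{Proof of Proposition 3.3.}
By translation we may assume $EX=0$. Put
\[
q_1(y)=y(2\delta-y)/\delta^2,\qquad q_2(y)=y(y-\delta)/(\theta\delta).
\]
Then $Lq_j=e_j$. Up to additive constants,
\[
Aq_1(x)=\frac{2(1-\theta)\delta x-x^2}{\delta^2},\qquad Aq_2(x)=\Big(2-\frac1\theta\Big)x+\frac{x^2}{\theta\delta},\qquad q_j(y)=Aq_j(y-\theta\delta).
\]
Expanding $2V(q_j)=\Var q_j(Y)+\Var Aq_j(X)$ gives exactly the formulas of Lubich, Jeske and Yao$^{3}$ (Proposition 3.2). That is, $\sigma_\theta^2=2V(q_1)$ and $\sigma_\delta^2=2V(q_2)$.

Inequality (12) holds on $C_c^\infty$. By smooth truncation and dominated convergence, it also holds for $q_j+v$ with $v\in C_c^\infty$. In particular $V(q_j)\ge\Sigma_{jj}$.

Suppose that equality holds, and put $q=q_j-Gq_j$. If $v\in C_c^\infty$ and $Lv=0$, then $V(q+sv)\ge V(q)$ for all real $s$, so $V(q,v)=0$. There is thus $a\in\R^2$ with $V(q,v)=a^TLv$ for all $v\in C_c^\infty$. In the sense of distributions, this says that
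\begin{equation}
c_0f'(y-\delta)=\Pi_0(y)f(y)+\Pi_1(y)f(y-\delta), \tag{21}
\end{equation}
where $c_0=-a_2\theta$ and
\[
\Pi_0=(1-\theta)\{\lambda q+(1-\lambda)Aq\}+a_1,\qquad
\Pi_1=\theta\{\lambda q+(1-\lambda)(Aq)(\cdot-\delta)\}-a_1 .
\]
The polynomials $\Pi_0,\Pi_1$ have degree two, and their leading coefficients have the same sign. After multiplying (21) by $-1$ if necessary, both are positive for large $|y|$. If $c_0\ne0$, (21) shows that $f$ has a locally absolutely continuous version.

Suppose first that $c_0\le0$. If $c_0=0$, then $f$ vanishes almost everywhere outside a compact set. If $c_0<0$, then $f$ is nonincreasing near $-\infty$, and so vanishes there because it is nonnegative and integrable. In either case the support of $F$ has a finite left endpoint $x_0$. For $y<x_0+\delta$, equation (21) reduces to $\Pi_0(y)f(y)=0$. So $f=0$ almost everywhere below $x_0+\delta$, a contradiction.

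Suppose next that $c_0>0$. Then $f$ is nondecreasing near $+\infty$, so the support has a finite right endpoint $x_1$. For $y>x_1$, equation (21) is the linear differential equation $c_0f'(y-\delta)=\Pi_1(y)f(y-\delta)$. Its solution vanishes for large $y$, and hence for all $y>x_1$. So $f=0$ above $x_1-\delta$, again a contradiction. This proves the strict inequalities.

For the last assertion, symmetry makes $X$ and $X^2$ uncorrelated. Hence $\Var Aq_2(X)\ge(2-1/\theta)^2\sigma_X^2$, and the variance of $q_2$ under each component of $G$ is at least $\sigma_X^2/\theta^2$. This gives the bound on $\sigma_\delta^2$. Now take $h\in C_c^\infty$ equal to $-y/(2-\theta)$ near the support of $F$, and equal to $(y-\delta)/\theta$ near its translate by $\delta$. Then $Lh=e_2$, and (12) gives
\[
2\Sigma_{22}\le2V(h)=\sigma_X^2\left\{\frac{1-\theta}{(2-\theta)^2}+\frac1\theta+\frac1{(2-\theta)^2}\right\}=\frac{2\sigma_X^2}{\theta(2-\theta)}.
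\]
\hfill$\square$

\section*{Appendix C: Proof of Propositions 4.1--4.3}

\noindent\textbf{Proof of Proposition 4.1.}
Condition on the training data. This fixes $\eta$, $z$ and $h=\hat h_j$. We have
\[
E\|\hat G-\hat F*H_\beta\|_\kappa^2\le1/n_1+1/m_1=1/\nu_1,
\]
so $\Pr(\beta\notin R)\le\eta$.

Let $W=\sqrt{\nu_1}\,T_j(\beta)$, $s^2=\Var W$ and $\hat s^2=\hat\Sigma_{jj}(\beta)$. Then $W=\sum\xi_i$, where the $\xi_i$ are independent, centered, and bounded by $2\|h\|/\sqrt{\nu_1}$. The mean central limit theorem of Goldstein$^{19}$ and Tyurin$^{20}$ bounds the $L^1$ distance between the distribution function of $W/s$ and $\Phi$ by $s^{-3}\sum E|\xi_i|^3$. By quantile coupling, there is a standard normal $Z$ on an extension of the probability space with
\[
E|W-sZ|\le2\|h\|/\sqrt{\nu_1}.
\]
This also holds trivially if $s=0$.

Next consider $l$ iid variables bounded by $\|h\|$, with variance $\sigma^2$ and empirical variance $\hat\sigma^2$. Centering at the true mean gives $E|\hat\sigma^2-\sigma^2|\le2\|h\|\sigma/\sqrt l+\sigma^2/l$. Therefore $E|\hat\sigma-\sigma|\le3\|h\|/\sqrt l$. Apply this to $h(Y)$ and to $Ah(X)$. The triangle inequality gives
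\[
E|\hat s-s|\le3\|h\|\left\{\sqrt{\lambda_1/n_1}+\sqrt{(1-\lambda_1)/m_1}\right\}=3\|h\|/\sqrt{\nu_1}.
\]

If (8) fails at $b=\beta$, then either $|Z|>z$ or
\[
|W-sZ|+z|\hat s-s|>\frac{(2+3z)\|h\|}{\eta\sqrt{\nu_1}}.
\]
The first event has probability $\alpha-2\eta$. The second has probability at most $\eta$, by Markov's inequality. Adding $\Pr(\beta\notin R)$ gives at most $\alpha$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition 4.2.}
Take $M\ge(21/\alpha)^{1/2}$ and work on the event of Lemma B.1. There $\eta=\alpha\nu^{-1/4}/3$, so $(\eta\nu_1)^{-1/2}\le M\nu^{-3/8}$ and $R\subset B_M$. Also $z\le z_{\alpha/6}$. By (14), the last term of (8) is at most $Cr_j\nu^{-5/8}$. Thus (14)--(16) give
\begin{equation}
|CI_j|\le\frac{2z}{\sqrt{\nu_1}}\big\{V(\hat h_j)+Cr_j^2\nu^{-1/16}\big\}^{1/2}+Cr_j\zeta^{-2}\nu^{-5/8}, \tag{22}
\end{equation}
with $V$ as in that lemma. Along any sequence $(F_N,\beta_N)\to(F,\beta)$, the proof of Proposition 3.1 shows that $\tilde\zeta\ge\nu^{-1/16}$ eventually on $\mathcal E_M$, and then $z\to z_{\alpha/2}$. By (19) and (22),
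\[
\sqrt\nu\,|CI_j|\le2z_{\alpha/2}\sqrt{\Sigma_{jj}}+o_p(1).
\]
A diagonal argument gives (9).

Conversely, suppose that intervals with coverage at least $1-\alpha$ satisfy (9) for some $x\ge0$. Use their midpoints to estimate $\beta_j$, with the value zero when an interval is empty or unbounded. In the iterated limit in (9), the error exceeds $x/\sqrt\nu$ with probability at most $\alpha$. Apply (7) to losses that increase to $y\mapsto1\{|y_j|>x\}$. We obtain $\Pr\{|N(0,\Sigma_{jj})|>x\}\le\alpha$, so $x\ge z_{\alpha/2}\sqrt{\Sigma_{jj}}$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition 4.3.}
(a) Choose $M\ge(21/\alpha)^{1/2}$ so that $\Pr(\mathcal E_M)\ge1-\gamma$, and work on $\mathcal E_M$. Since $\zeta\le1$, the hypothesis $\zeta\sqrt\nu\ge C$ implies $\nu\ge\nu_0$ when $C$ is large.

If $\tilde\zeta\ge\nu^{-1/16}$, Lemma B.1 gives $\zeta^{-2}\le64\nu^{1/8}$. Then (14) and (22) give $|CI_j|\le Cr_j/\sqrt\nu$.

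Otherwise $\eta=\alpha/3$, and every $b\in R$ satisfies $\|F*H_b-G\|_\kappa\le2M/\sqrt\nu$. This is at most $c\zeta$ when the constant in the hypothesis is large. Proposition 2.1 then gives the same bound on $|CI_j|$.

(b) Put $x=c/(\theta\delta^2\sqrt n)$ with $c\le1/2$. Then $x\le1/2$, and $b=(\theta/(1-x),\delta(1-x))$ lies in $B$. Let $g_b$ be the density of $F*H_b$. Since $b_1b_2=\theta\delta$,
\[
|g(y)-g_b(y)|=\theta\delta\left|\int_0^1\{f'(y-s\delta)-f'(y-sb_2)\}\,ds\right|\le C\theta\delta^2xf(y).
\]
Here we used $\sup_{|v|\le1}|f''(y-v)|\le Cf(y)$ for the Cauchy density. As $g\ge f/2$, we have $\int(g_b-g)^2/g\le Cc^2/n$. The control sample has the same law under $\beta$ and $b$. So the total variation distance between the two laws of the data is at most $(e^{Cc^2}-1)^{1/2}$, which is at most $1/2-\alpha$ for small $c$.

Under $\beta$, the interval therefore contains both $\beta_j$ and $b_j$ with probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$. Finally, $|b_j-\beta_j|\ge x\beta_j=cr_j/\sqrt n$ and $n\le2\nu$. \hfill$\square$

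\section*{References}
\noindent
1. Rosenblatt, J. D., and Benjamini, Y. On mixture alternatives and Wilcoxon's signed-rank test. \textit{The American Statistician 72} (2018), 344--347.\\
2. Jeske, D. R., and Yao, W. Sample size calculations for mixture alternatives in a control group vs.\ treatment group design. \textit{Statistics 54} (2020), 97--113.\\
3. Lubich, B., Jeske, D., and Yao, W. Method of moments confidence intervals for a semi-supervised two-component mixture model. arXiv:2107.06503 (2021).\\
4. Beran, R. Asymptotically efficient adaptive rank estimates in location models. \textit{Annals of Statistics 2} (1974), 63--74.\\
5. Stone, C. J. Adaptive maximum likelihood estimators of a location parameter. \textit{Annals of Statistics 3} (1975), 267--284.\\
6. Athey, S., Bickel, P. J., Chen, A., Imbens, G. W., and Pollmann, M. Semi-parametric estimation of treatment effects in randomised experiments. \textit{Journal of the Royal Statistical Society B 85} (2023), 1615--1638.\\
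7. Gadat, S., Kahn, J., Marteau, C., and Maugis-Rabusseau, C. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 56} (2020). arXiv:1604.00306.\\
8. Hansen, L. P. Large sample properties of generalized method of moments estimators. \textit{Econometrica 50} (1982), 1029--1054.\\
9. Feuerverger, A., and McDunnough, P. On the efficiency of empirical characteristic function procedures. \textit{Journal of the Royal Statistical Society B 43} (1981), 20--27.\\
10. Carrasco, M., and Florens, J.-P. Generalization of GMM to a continuum of moment conditions. \textit{Econometric Theory 16} (2000), 797--834.\\
11. Bennett, A., and Kallus, N. The variational method of moments. \textit{Journal of the Royal Statistical Society B 85} (2023). arXiv:2012.09422.\\
12. Bickel, P. J. On adaptive estimation. \textit{Annals of Statistics 10} (1982), 647--671.\\
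13. Romano, J. P., and Wolf, M. Finite sample nonparametric inference and large sample efficiency. \textit{Annals of Statistics 28} (2000), 756--778.\\
14. Berger, R. L., and Boos, D. D. P values maximized over a confidence set for the nuisance parameter. \textit{Journal of the American Statistical Association 89} (1994), 1012--1016.\\
15. Andrews, D. W. K., and Cheng, X. Estimation and inference with weak, semi-strong, and strong identification. \textit{Econometrica 80} (2012), 2153--2211.\\
16. Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B., and Smola, A. A kernel two-sample test. \textit{Journal of Machine Learning Research 13} (2012), 723--773.\\
17. van der Vaart, A. W. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.\\
18. van der Vaart, A. W., and Wellner, J. A. \textit{Weak Convergence and Empirical Processes}. Springer, 1996.\\
19. Goldstein, L. Bounds on the constant in the mean central limit theorem. \textit{Annals of Probability 38} (2010). arXiv:0906.5145.\\
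20. Tyurin, I. New estimates of the convergence rate in the Lyapunov theorem. arXiv:0912.0726 (2009).

\end{document}
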